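\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm, right=3cm, top=2cm, bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{center}
\Large\textbf{Fully efficient designs for two-level models with selected
interactions on a restricted design region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider approximate designs for $K$ two-level factors, when the number
of high levels in each run has to lie between $L$ and $K-L$. To match the
efficiency of the full factorial, the margin $K-2L$ must be about $\sqrt K$
for main effects and about $\sqrt{3K}$ if all two-factor interactions are
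included. We show that the number of interactions which have to be omitted
to pass from one threshold to the other has exact order $K^{3/2}$. Omitting
any $o(K^{3/2})$ interactions leaves the threshold asymptotically unchanged,
while omitting $(4+o(1))K^{3/2}$ suitable ones gives exactly the threshold for
main effects. For hierarchical models with $r$-factor interactions, $r\ge2$
fixed, the corresponding order is $K^{r-1/2}$. One explicit design attains
this order for all $r$ simultaneously. If the factors form equal groups with
size of order $\sqrt K$ and the model has the two-factor interactions between
groups, the critical group size is asymptotically $\sqrt{2K}$.
\end{abstract}

\section{Introduction}
Items for a psychological test are often generated from $K$ rules, each of
which is either active or inactive. Since very easy and very hard items are
of little use, a calibration experiment may admit only items with at least
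$L$ and at most $K-L$ active rules. It is then natural to ask how small the
margin $K-2L$ can be made without any loss of information compared with the
full factorial design.

For main effects, \citet{FHS} showed that a fully efficient approximate design
exists if and only if $K-2L\ge\sqrt K$. For the model with all two-factor
interactions, \citet{FS} obtained the condition $L\le B_K$, which means
$K-2L\ge\sqrt{3K-2}$ for even $K$ and $K-2L\ge\sqrt{3K}$ for odd $K$. This
condition is necessary as well as sufficient. Hence the threshold can only be
improved if some interactions are known to be absent.

We determine the order of magnitude of the number of absent interactions
which is needed. The threshold $\sqrt{3K}$ persists asymptotically when any
$o(K^{3/2})$ interactions are omitted. On the other hand, a suitable choice of
$(4+o(1))K^{3/2}$ interactions, which is a vanishing proportion of all, brings
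it down exactly to the threshold for main effects. For this the factors are
divided into groups of about $8\sqrt K$ factors, and the interactions within
groups are omitted. The resulting design remains fully efficient when
interactions of every order between different groups are added. The lower
bound extends to every fixed order, too, provided the model is hierarchical.

Models with selected interactions go back at least to the compromise plans of
\citet{Addelman}, one class of which has the interactions between two groups
of factors; see also \citet{KTW} and \citet{TZ}. These papers deal with run
sizes on the unrestricted region. If all interactions of up to $r$ factors are
present, fully efficient designs are the $2r$-wise independent distributions.
Their margin is bounded from below by the covering radius bound of
\citet{Tiet}. \citet{Bazzi} and \citet{BHLV} studied the tightness of this
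bound up to constant factors, and \citet{BOS} refined it for orthogonal arrays
of even strength. All these results assume the complete set of orthogonality
conditions. Our lower bound is a stability version of Tiet\"av\"ainen's bound,
and our construction shows where the stability ends. We are not aware of
earlier results on the margin for models with selected interactions.

Section~\ref{sec:model} introduces the models and the notation. The
construction is given in Section~\ref{sec:groups} and the lower bound in
Section~\ref{sec:lower}. Section~\ref{sec:critical} determines the critical
group size for two-factor interactions, and Section~\ref{sec:discussion}
discusses the scope of the results. Proofs and a table of small designs are
collected in two appendices.

\section{Model Description and Full Efficiency}
\label{sec:model}
For a setting $\bm x\in\{-1,+1\}^K$ and a set $S\subseteq\{1,\ldots,K\}$ let
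$x_S=\prod_{k\in S}x_k$, with $x_\emptyset=1$. A model is a family $\cA$ of such
sets. The observations have mean $\sum_{S\in\cA}\beta_Sx_S$ and are
uncorrelated with equal variances. Throughout, $\cA$ contains all main effects
and is \emph{hierarchical}, i.e.\ subsets of members of $\cA$ belong to $\cA$.
Sets outside $\cA$ are called \emph{omitted}.

Let $s=x_1+\dots+x_K$. The settings with at least $L$ and at most $U$ high
levels form the region
\[
\cX_{L,U}=\{\bm x;\ -(K-2L)\le s\le 2U-K\}\,.
\]
An approximate design $\xi$ is a probability distribution on the region. We
write $\E$ for the expectation under $\xi$ and $\|f\|^2=\E f^2$. The
information matrix is
\[
\mathbf M(\xi)=\bigl(\E(x_Sx_T)\bigr)_{S,T\in\cA}\,.
\]
The design is \emph{fully efficient} if $\mathbf M(\xi)$ is the identity
matrix, as it is for the full factorial. By Hadamard's inequality this is
equivalent to a $D$-efficiency of one. Such a design is also $A$- and
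$E$-optimal.

Denote by $h(\cA)$ the smallest margin $K-2L$ for which $\cX_{L,K-L}$ supports
a fully efficient design. Omitting interactions cannot increase $h(\cA)$.

A fully efficient design has $\E s=0$ and $\E s^2=K$. On $\cX_{L,U}$ the
product $(s+K-2L)(2U-K-s)$ is nonnegative. Taking its expectation gives the
necessary condition
\begin{equation}\label{eq:main}
(K-2L)(2U-K)\ge K\,,
\end{equation}
which for main effects is also sufficient \citep{FHS}. In particular
\[
h(\cA)\ge h_K:=\min\{h\in\mathbb N;\ h\ge\sqrt K,\ h\equiv K \bmod 2\}
\]
for every model, with equality for the main effects model.

\section{Interactions between Groups}
\label{sec:groups}
Let $G_1,\ldots,G_g$ be disjoint groups of factors with sizes $n_1,\ldots,n_g$.
The \emph{between-group model} consists of all main effects and all subsets of
$G_1\cup\dots\cup G_g$ which contain at most one factor of each group. Thus
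it includes interactions of up to $g$ factors.

Let $s_j=\sum_{k\in G_j}x_k$. We use designs for which, given the group sums,
the grouped factors are uniformly distributed on the settings with these sums.
If a set $R$ of grouped factors meets each group in at most two factors, then
\begin{equation}\label{eq:cond}
\E(x_R\mid s_1,\ldots,s_g)=\prod_{j:\,|R\cap G_j|=1}\frac{s_j}{n_j}
\prod_{j:\,|R\cap G_j|=2}\frac{s_j^2-n_j}{n_j(n_j-1)}\,.
\end{equation}
The full factorial is a design of this kind. For exponents
$\bm\alpha\in\{0,1,2\}^g$ it has the moments
\begin{equation}\label{eq:moments}
\E\prod_{j=1}^g s_j^{\alpha_j}=
\begin{cases}
0,&\text{if some }\alpha_j=1,\\
\prod_{j:\,\alpha_j=2}n_j,&\text{otherwise.}
\end{cases}
\end{equation}
Hence $\E x_R=0$ for a nonempty $R$ as above, whenever \eqref{eq:moments} holds
for all $\bm\alpha\in\{0,1,2\}^g$ with $\sum_j\alpha_j\le|R|$.

The usual way to obtain \eqref{eq:moments} is to take a product of main effects
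designs for the groups. This requires a margin of at least $\sum_j\sqrt{n_j}$,
which is $\sqrt{gK}$ for $g$ groups of size $K/g$. We choose the total sum
first and then divide it among the groups by the following step.

\begin{lemma}\label{lem:split}
Let $n=n'+n''$ with $n',n''>0$. Let $0<u<w$ and $t>0$ satisfy
\begin{equation}\label{eq:t}
t(t+w)\ge\max\Bigl\{\frac{n'w}{u},\frac{n''w}{w-u}\Bigr\}\,.
\end{equation}
Then there is a random variable $w'$ with values in $\{-t,0,u,w,w+t\}$ such
that, with $w''=w-w'$,
\begin{equation}\label{eq:split}
\begin{gathered}
\E(w')^i=\frac{n'}{n}w^i\,,\qquad \E(w'')^i=\frac{n''}{n}w^i\,,\qquad i=1,2\,,\\
\E(w'w'')=\E\bigl((w')^2w''\bigr)=\E\bigl(w'(w'')^2\bigr)=0\,,\qquad
\E(w'w'')^2=\frac{n'n''}{n}w^2\,.
\end{gathered}
\end{equation}
\end{lemma}

The right-hand sides in \eqref{eq:split} have degree at most two in $w$, even
for the moment of order four. Therefore the step can be repeated without
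imposing any condition on the higher moments of the total sum. The only
obstacle is that the group sums must be attainable with $n_j$ factors.

\begin{theorem}\label{thm:construction}
Let $L<K/2<U$ and $H=\max\{K-2L,\,2U-K\}$. Suppose that all group sizes are even
and at least $8H$, and that the groups cover all factors, except for one if $K$
is odd. Then the between-group model has a fully efficient design on
$\cX_{L,U}$ if and only if \eqref{eq:main} holds. In particular, $h(\cA)=h_K$
for such groups of sizes at least $8h_K$.
\end{theorem}

The design in the proof is explicit and has rational weights. The constant $8$
was chosen for a short proof, and the construction often works for much
smaller groups.

For example, let $K=16$ with two groups of eight rules. Give the pairs
\[
(2,8),\quad(4,6),\quad(5,5),\quad(6,4),\quad(8,2)
\]
of numbers of active rules the weights $1/72$, $1/8$, $2/9$, $1/8$, $1/72$, and
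give the same weights to their images under $\bm x\mapsto-\bm x$. This is
Lemma~\ref{lem:split} with $w=4$, $u=2$ and $t=4$. Every item has six or ten
active rules, and the design is fully efficient for the main effects and the
$64$ interactions between the groups. With all $120$ interactions $L\le4$
would be required. Further examples are given in Table~\ref{tab:designs}.

\section{A Lower Bound for Hierarchical Models}
\label{sec:lower}
For $1\le r\le K$ let $\lambda_{K,r}$ be the largest eigenvalue of the symmetric
tridiagonal matrix of order $r+1$ with zero diagonal and off-diagonal entries
$\sqrt{j(K-j+1)}$, $j=1,\ldots,r$. Then
\[
\lambda_{K,1}=\sqrt K\qquad\text{and}\qquad\lambda_{K,2}=\sqrt{3K-2}\,.
\]
For fixed $r$ the ratio $\lambda_{K,r}/\sqrt K$ tends to the largest zero
$\zeta_r$ of the probabilists' Hermite polynomial of degree $r+1$. For instance,
$\zeta_2=\sqrt3$ and $\zeta_3=(3+\sqrt6)^{1/2}$. If the model contains all
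$r$-factor interactions, Tiet\"av\"ainen's bound, applied to the design
symmetrized under sign change, gives $h(\cA)\ge\lambda_{K,r}$.

Let $\mu_r(\cA)$ denote the proportion of omitted sets among all sets of $r$
factors. No symmetry of the model or of the design is assumed in the next
result.

\begin{theorem}\label{thm:lower}
For every hierarchical model $\cA$ and $2\le r\le K$,
\begin{equation}\label{eq:lower}
h(\cA)\ge\lambda_{K,r}-\sqrt{12\,\mu_r(\cA)\,K\,\lambda_{K,r}}-r\,.
\end{equation}
Moreover, if each factor occurs in at most $\Delta$ omitted two-factor
interactions, then
\begin{equation}\label{eq:degree}
h(\cA)\ge\sqrt{3K-2}-3\Delta-2\,.
\end{equation}
\end{theorem}

As a test function we use the leading eigenvector of a Hamming ball, as in the
spectral approach to bounds for codes of \citet{FT} and \citet{NS}. The
additional difficulty is that omitted interactions need not be orthogonal to
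each other or to the regressors of the model. Their total contribution is
controlled by Lemma~\ref{lem:omitted} in the appendix.

Theorems~\ref{thm:construction} and~\ref{thm:lower} match up to a constant
factor.

\begin{corollary}\label{cor:order}
Fix $r\ge2$ and $1<c<\zeta_r$. Let $\mu^*$ be the minimum of $\mu_r(\cA)$ over
all hierarchical models with $h(\cA)\le c\sqrt K$. Then, as $K\to\infty$,
\[
\frac{(\zeta_r-c)^2}{12\,\zeta_r}-o(1)\ \le\ \mu^*\sqrt K\ \le\
8\binom r2+o(1)\,.
\]
The upper bound is achieved by models with $h(\cA)=h_K$ which depend neither
on $r$ nor on $c$.
\end{corollary}

Thus the number of $r$-factor interactions which have to be omitted has order
$K^{r-1/2}$. The order is the same for an improvement of the threshold by any
fixed factor and for the largest possible improvement.

\section{Critical Group Size}
\label{sec:critical}
For two-factor interactions between equal groups the constant can be
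determined. Here the group size may be odd or even.

\begin{theorem}\label{thm:critical}
Let $K=gn\to\infty$ with $n/\sqrt K\to\kappa\in(0,\infty)$. Divide the factors
into $g$ groups of size $n$, and let $\cA$ consist of the constant, the main
effects and the two-factor interactions between different groups.
\begin{enumerate}
\item If $\kappa>\sqrt2$, then $h(\cA)=h_K$ for all sufficiently large $K$.
\item If $\kappa<\sqrt2$, then $\liminf h(\cA)^2/K\ge1+(\sqrt2-\kappa)^2$.
\end{enumerate}
\end{theorem}

These models omit $K(n-1)/2$ two-factor interactions, which is asymptotically
$K^{3/2}/\sqrt2$ at the critical group size $\sqrt{2K}$.

\section{Discussion}
\label{sec:discussion}
The threshold $B_K$ of \citet{FS} is asymptotically stable under the omission
of $o(K^{3/2})$ interactions, and this order cannot be improved. Two remarks
delimit the possible gain. Suppose that $e$ two-factor interactions are
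retained and $f$ are omitted, and consider a fully efficient design with
margin $h$. Then $\|s^2-K\|^2=\E s^4-K^2\le K(h^2-K)$.

First, it matters which interactions are omitted. Suppose that the omitted
pairs form a graph without triangles. The four factors of two disjoint omitted
pairs can then be rearranged into two retained pairs. Hence the omitted
two-factor interactions are orthonormal, and
$\|s^2-K\|\ge2\sqrt e-2\sqrt f$. In this case $h\ge(1-o(1))\sqrt{3K}$ holds
even for $f=o(K^2)$.

Second, the omitted interactions have to be negligible. If the retained
two-factor interactions are also required to be orthogonal to the omitted ones,
as for the clear interactions in \citet{KTW}, then $\E(s^2x_kx_\ell)=2$ for each
retained pair. Bessel's inequality gives $h^2\ge K+4e/K$, so that again there is
no asymptotic gain for $f=o(K^2)$.

Our lower bounds concern full efficiency and do not exclude a $D$-efficiency
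close to one on narrower regions. The designs of
Theorem~\ref{thm:construction} can be realized exactly for suitable sample
sizes, but we have not tried to make these small. The best constants in
Corollary~\ref{cor:order} remain open.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $(z_1,\ldots,z_5)=(-t,0,u,w,w+t)$ and $\gamma=n'n''w^2/n$, and define
\[
\pi_i=\frac{\gamma}{\prod_{j\ne i}(z_i-z_j)}
+\frac{n''}{n}1_{\{i=2\}}+\frac{n'}{n}1_{\{i=4\}}\,.
\]
The points $z_i$ are increasing, so $\pi_1$, $\pi_3$ and $\pi_5$ are positive.
The remaining weights
\[
\pi_2=\frac{n''}{n}\Bigl(1-\frac{n'w}{u\,t(t+w)}\Bigr)\quad\text{and}\quad
\pi_4=\frac{n'}{n}\Bigl(1-\frac{n''w}{(w-u)\,t(t+w)}\Bigr)
\]
are nonnegative by \eqref{eq:t}. For a polynomial $P$ of degree at most four,
the divided difference at five points equals the coefficient $[z^4]P$ of $z^4$.
Hence
\[
\sum_{i=1}^5\pi_iP(z_i)=\frac{n''}{n}P(0)+\frac{n'}{n}P(w)+\gamma\,[z^4]P\,.
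\]
The choice $P=1$ shows that the $\pi_i$ are probabilities. The choices
$P(z)=z^i(w-z)^j$ with $0\le i,j\le2$ give \eqref{eq:split}.
\end{proof}

By a change of sign, \eqref{eq:split} is also obtained for negative $w$. For
$w=0$ it holds with $w'=w''=0$.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Necessity was shown in Section~\ref{sec:model}. Assume \eqref{eq:main}. Then
$8H\le K\le H^2$ and thus $H\ge8$.

\emph{Step 1: The total sum.}
Start with $a=K-2L$ and $b=2U-K$, and reduce the larger of the two numbers by
$2$ as long as the product remains at least $K$. By symmetry we may assume that
this ends with $a\le b$, so that $a(b-2)<K\le ab$ and $K/H\le a\le b\le H$. The
centered distributions on $\{-a,b\}$ and on $\{-a,b-2\}$ have variances $ab$ and
$a(b-2)$. A mixture of them has variance $K$. Draw $s$ from this mixture, and
draw a preliminary setting uniformly among those with sum $s$. By permutation
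invariance, $\E x_k=0$ and $\E(x_kx_\ell)=0$ for $k\ne\ell$.

Let $w_0$ be the sum over the $n_0=\sum_jn_j$ grouped factors. It is even, and
\begin{equation}\label{eq:root}
\E w_0=0\,,\qquad\E w_0^2=n_0\,,\qquad n_0/H-3\le|w_0|\le H+1\,.
\end{equation}
If $K$ is odd, let $x_K$ be the remaining factor. Then
$\E x_K=\E(x_Kw_0)=0$. We keep $w_0$ and, for odd $K$, the level $x_K$. The
grouped factors are drawn anew, by a rule which depends only on $w_0$ and
preserves their sum. The resulting setting lies in $\cX_{L,U}$.

\emph{Step 2: A tree of blocks.}
A block is a union of groups. It is called compound if it contains at least two
groups. A compound block with $n$ factors is divided into two blocks as
follows. If one of its groups has size at least $n/3$, this group is split off.
Otherwise groups are collected until their total size first reaches $n/3$. In
both cases every compound part has size at most $2n/3$. Starting from the
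union of all groups, we obtain a fixed binary tree whose leaves are the groups.
A compound block at depth $i$ has size at most $(2/3)^iK$.

\emph{Step 3: Dividing the sums.}
We pass even sums down the tree, such that the sum $w$ of a compound block of
size $n$ satisfies
\begin{equation}\label{eq:invariant}
w=0\qquad\text{or}\qquad|w|\ge n/H-3\,.
\end{equation}
At the root this holds by \eqref{eq:root}. Consider a compound block whose parts
have sizes $n'$ and $n''$. If $w=0$, both parts receive the sum $0$. Otherwise
we may assume $w>0$. Since $n\ge16H$, we have $w\ge13n/(16H)\ge13$. Since
$n',n''\ge8H$, both $n'w/n$ and $n''w/n$ are at least $13/2$. Let $u$ be an even
integer nearest to $n'w/n$. Then
\begin{equation}\label{eq:u}
u\ge\frac{n'w}{n}-1\ge\frac{11}{13}\,\frac{n'w}{n}\qquad\text{and}\qquad
w-u\ge\frac{n''w}{n}-1\ge\frac{11}{13}\,\frac{n''w}{n}\,.
\end{equation}
So $0<u<w$, and the right-hand side of \eqref{eq:t} is at most $13n/11$. Let $t$
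be the largest even integer not exceeding $\sqrt{13n/11}$. Then $t\ge2$ and
\[
t(t+w)\ge t^2+13t\ge(t+2)^2>13n/11\,.
\]
Hence the sums $w'$ and $w''$ of the parts can be drawn according to
Lemma~\ref{lem:split}. They are even. Given these sums, the two parts are
treated independently.

It remains to check \eqref{eq:invariant} for a compound part, say the first.
The values $t$, $w$ and $w+t$ are at least $n/H-3$, because
$t>\sqrt n-2\ge n/H-2$. For the value $u$ we get from \eqref{eq:u} and
$n'\le2n/3$ that
\[
u\ge\frac{n'}{n}\Bigl(\frac nH-3\Bigr)-1\ge\frac{n'}{H}-3\,.
\]
The same argument applies to the second part with $w-u$ in place of $u$.

Each division increases the absolute value of a sum by at most $t$. Therefore
\[
|s_j|\le H+1+\sqrt{13K/11}\,\sum_{i\ge0}(2/3)^{i/2}\le H+1+6\sqrt K\le8H\le n_j\,.
\]
As $s_j$ and $n_j$ are even, the group sums are attainable. The grouped factors
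are finally drawn uniformly among the settings with these sums.

\emph{Step 4: The moments.}
Consider a block of size $n$ with sum $w$, and exponents $\alpha_j\in\{0,1,2\}$
for its groups. We claim that
\begin{equation}\label{eq:induction}
\E\Bigl(\prod_js_j^{\alpha_j}\Bigm|w\Bigr)=
\begin{cases}
1,&\text{if }\bm\alpha=\bm0,\\
n_iw/n,&\text{if $\alpha_i=1$ and all other $\alpha_j=0$},\\
(w^2/n)\prod_{j:\,\alpha_j=2}n_j,&\text{if $\bm\alpha\ne\bm0$ and no $\alpha_j=1$},\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
This is clear for a single group. For a compound block, condition on $w'$ and
$w''$ and apply the claim to the two independent parts. If one part falls under
the last case, then so does the block, and the expectation is zero. If the
exponents vanish on one part, the first line of \eqref{eq:split} gives the
claim. If one part falls under the second case and the other under the second
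or third, the expectation is zero by the second line of \eqref{eq:split}, as
required. If both fall under the third case, we use
$\E(w'w'')^2/(n'n'')=w^2/n$. This proves \eqref{eq:induction}.

At the root, \eqref{eq:induction} and \eqref{eq:root} yield \eqref{eq:moments}
for all $\bm\alpha\in\{0,1,2\}^g$. For distinct sets $S,T\in\cA$ of grouped
factors the symmetric difference $R=S\mathbin\triangle T$ meets each group in at
most two factors, so $\E(x_Sx_T)=\E x_R=0$. Finally, by \eqref{eq:cond} and
\eqref{eq:induction}, $\E(x_S\mid w_0)$ equals $1$, $w_0/n_0$ or $0$. For odd $K$
this gives $\E(x_Kx_S)=0$. Thus the information matrix is the identity.
\end{proof}

For the proof of Theorem~\ref{thm:lower} we need some notation. Fix a fully
efficient design for $\cA$ and a real number $\Delta\ge0$. Let $\mathbf A$ be
the adjacency matrix of the sets of at most $r$ factors, where two sets are
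adjacent if one arises from the other by adding one factor. For $I\in\cA$ put
$\chi_{Ik}=1$ if $I\mathbin\triangle\{k\}$ is omitted, and $\chi_{Ik}=0$
otherwise. As the model is hierarchical, $\chi_{Ik}=1$ implies $k\notin I$. Let
\[
\cW=\Bigl\{I\in\cA;\ |I|<r,\ \sum_{k=1}^K\chi_{Ik}\le\Delta\Bigr\}\,.
\]
For a real vector $\bm c$ supported on $\cW$, with Euclidean length $|\bm c|$,
define
\[
q_{\bm c}=\sum_Ic_Ix_I\qquad\text{and}\qquad
R_{\bm c}=\sum_{I,k}c_I\chi_{Ik}x_Ix_k\,.
\]
Then $\|q_{\bm c}\|=|\bm c|$ and
\begin{equation}\label{eq:decomp}
s\,q_{\bm c}=\sum_{S\in\cA,\,|S|\le r}(\mathbf A\bm c)_S\,x_S+R_{\bm c}\,.
\end{equation}
An omitted set $S$ can be written as $I\cup\{k\}$ with $I\in\cW$ in at most $r$
ways. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:boundary}
\sum_{S\notin\cA}\Bigl(\sum_{(I,k):\,I\cup\{k\}=S}|c_I|\Bigr)^2
\le r\sum_{I,k}c_I^2\chi_{Ik}\le r\Delta|\bm c|^2\,.
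\end{equation}

\begin{lemma}\label{lem:omitted}
For all $\bm c$ supported on $\cW$ we have
$\|R_{\bm c}\|\le\bigl(\Delta+\sqrt{2\Delta^2+r\Delta}\,\bigr)|\bm c|$.
\end{lemma}
\begin{proof}
Let $\tau$ be the maximum of $\|R_{\bm c}\|$ over unit vectors supported on
$\cW$, and let $\bm c$ attain it. Then
\[
\tau^2=\sum_{I,J}\sum_{k,\ell}c_Ic_J\,\chi_{Ik}\chi_{J\ell}\,\E(x_Ix_kx_Jx_\ell)\,.
\]
Multiply each term by
\[
1=\chi_{I\ell}+\chi_{Jk}-\chi_{I\ell}\chi_{Jk}+(1-\chi_{I\ell})(1-\chi_{Jk})
\]
and write $\tau^2=T_1+T_2-T_3+T_4$ accordingly. Define vectors $\bm c^{\ell}$ and
$\bm c^{k\ell}$ by $c^\ell_I=c_I\chi_{I\ell}$ and
$c^{k\ell}_I=c_I\chi_{Ik}\chi_{I\ell}$. They are supported on $\cW$, and
\[
\sum_\ell|\bm c^\ell|^2\le\Delta\,,\qquad\sum_{k,\ell}|\bm c^{k\ell}|^2\le\Delta^2\,.
\]
Since $|x_\ell|=1$, the Cauchy--Schwarz inequality and the definition of $\tau$
give
\[
T_1=T_2=\sum_\ell\E\bigl(x_\ell\,q_{\bm c^\ell}R_{\bm c^\ell}\bigr)
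\le\tau\sum_\ell|\bm c^\ell|^2\le\tau\Delta\,.
\]
Further,
\[
|T_3|=\Bigl|\sum_{k,\ell}\E\bigl(x_kx_\ell\,q_{\bm c^{k\ell}}^2\bigr)\Bigr|
\le\sum_{k,\ell}|\bm c^{k\ell}|^2\le\Delta^2\,.
\]
In a nonzero term of $T_4$ both $I\mathbin\triangle\{\ell\}$ and
$J\mathbin\triangle\{k\}$ belong to the model. By full efficiency the
expectation of $(x_Ix_\ell)(x_Jx_k)$ vanishes unless these two sets coincide. In
that case $I\mathbin\triangle\{k\}=J\mathbin\triangle\{\ell\}$, so that
$I\cup\{k\}$ and $J\cup\{\ell\}$ are the same omitted set. Hence
$|T_4|\le r\Delta$ by \eqref{eq:boundary}. Altogether
$\tau^2\le2\Delta\tau+\Delta^2+r\Delta$, which implies the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a fully efficient design with $|s|\le h=h(\cA)$ on its support, and let
$\bm c\ne\bm0$ be supported on $\cW$. The sum in \eqref{eq:decomp} consists of
orthonormal regressors. By \eqref{eq:boundary} its norm is at least
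$|\mathbf A\bm c|-\sqrt{r\Delta}\,|\bm c|$. As $\|s\,q_{\bm c}\|\le h|\bm c|$,
Lemma~\ref{lem:omitted} yields
\begin{equation}\label{eq:test}
h\ge\frac{|\mathbf A\bm c|}{|\bm c|}-\sqrt{r\Delta}-\Delta-\sqrt{2\Delta^2+r\Delta}
\ge\frac{|\mathbf A\bm c|}{|\bm c|}-3\Delta-r\,.
\end{equation}
Here we used $\sqrt{r\Delta}\le(\Delta+r)/2$ and
$\sqrt{2\Delta^2+r\Delta}\le(3\Delta+r)/2$.

On the normalized indicator vectors of the sets of size $0,\ldots,r$, the matrix
$\mathbf A$ acts as the tridiagonal matrix defining $\lambda=\lambda_{K,r}$.
Hence it has a positive eigenvector for $\lambda$ whose entries depend only on
the size of the set. Let $\bm\phi$ be its part on the sizes $r-1,r-3,\ldots$ and
$\bm\psi$ its part on the sizes $r,r-2,\ldots$. Then
$\mathbf A\bm\phi=\lambda\bm\psi$ and $\mathbf A\bm\psi=\lambda\bm\phi$. Since
$\mathbf A$ is symmetric, both parts have the same length, which we take to be
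one.

For \eqref{eq:degree} let $r=2$. All singletons belong to $\cW$, and
\eqref{eq:test} applies with $\bm c=\bm\phi$. In the same way \eqref{eq:lower}
follows with $\Delta=0$ if $\mu=\mu_r(\cA)$ is zero.

Let now $\mu>0$ and $\Delta=\sqrt{\mu K\lambda/3}$. Then $\Delta\le K$, because
$\lambda\le K$. We may assume $\mu K<\Delta$, for otherwise the right-hand side
of \eqref{eq:lower} is negative. As supersets of omitted sets are omitted,
$\mu_j(\cA)\le\mu$ for $j\le r$. Hence a set of size $j<r$ has on average at most
$\mu(K-j)$ omitted supersets of size $j+1$. A set of size $j$ outside $\cW$ has
at least $\min\{\Delta,K-j\}$ of them, since either it has more than $\Delta$ or
it is omitted itself. The proportion of sets of size $j$ outside $\cW$ is
therefore at most
\[
\frac{\mu(K-j)}{\min\{\Delta,K-j\}}\le\frac{\mu K}{\Delta}\,.
\]
Let $\bm c$ be the restriction of $\bm\phi$ to $\cW$. Then
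$1\ge|\bm c|^2\ge1-\mu K/\Delta>0$ and
\[
|\mathbf A\bm c|\ge\bm\psi^\top\mathbf A\bm c=\lambda\,\bm\phi^\top\bm c
=\lambda|\bm c|^2\,.
\]
Because $|\bm c|\ge|\bm c|^2$, we obtain from \eqref{eq:test}
\[
h\ge\lambda-\frac{\lambda\mu K}{\Delta}-3\Delta-r
=\lambda-\sqrt{12\mu K\lambda}-r\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The lower bound follows by solving \eqref{eq:lower} for $\mu_r(\cA)$. For the
upper bound form $\lfloor K/2\rfloor$ disjoint pairs of factors and distribute
them as evenly as possible among
$g=\lfloor\lfloor K/2\rfloor/(4h_K)\rfloor$ groups. The group sizes are even, at
least $8h_K$, and equal to $(8+o(1))\sqrt K$. By
Theorem~\ref{thm:construction} the between-group model has $h(\cA)=h_K$. It omits
the $(4+o(1))K^{3/2}$ pairs within groups and at most $K-1$ further pairs. A set
is omitted only if it contains an omitted pair. Hence
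$\mu_r(\cA)\le\binom r2\mu_2(\cA)=\binom r2(8+o(1))/\sqrt K$.
\end{proof}

The first part of Theorem~\ref{thm:critical} rests on a limiting moment
problem. For a finite, possibly empty, list $\bm z=(z_1,\ldots,z_\nu)$ of numbers
in $(-\kappa,\kappa)$ let $P_i=\sum_jz_j^i$ and
$\bm v(\bm z)=(P_2,P_2^2,P_3,P_4)$.

\begin{lemma}\label{lem:interior}
If $\kappa>\sqrt2$, then $(1,3,1,2)$ is an interior point of the convex hull of
the vectors $\bm v(\bm z)$.
\end{lemma}
\begin{proof}
Let $\nu$ take the values $0,1,2$ with probabilities $5/8$, $1/4$, $1/8$, and
let the $z_j$ be drawn independently from $\{-\sqrt2,\sqrt2\}$ with mean $1$.
Then $\bm v(\bm z)=(2\nu,4\nu^2,2\sum_jz_j,4\nu)$ has mean $(1,3,1,2)$.

If this point were not interior, some nonconstant affine function
$b_0+\sum_{i=1}^4b_iv_i$ would vanish there and be nonnegative on all
$\bm v(\bm z)$. It would then vanish on all lists of positive probability. The
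empty list gives $b_0=0$. The lists $(\sqrt2)$ and $(-\sqrt2)$ give $b_3=0$ and
$b_1+2b_2+2b_4=0$. The list $(\sqrt2,\sqrt2)$ gives $b_1+4b_2+2b_4=0$. Hence
$b_2=0$ and $b_1=-2b_4$. On a list $(z)$ the function now equals
$b_4z^2(z^2-2)$. Since $\kappa>\sqrt2$, nonnegativity forces $b_4=0$, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Let $\kappa>\sqrt2$. For a vector $\bm s$ of attainable group sums put
$y_j=s_j/\sqrt K$ and $p_i=\sum_jy_j^i$. With sums over ordered tuples of
distinct indices define
\begin{align*}
\Phi(\bm s)&=\Bigl(\sum y_i^2,\ \sum y_i^2y_j^2,\ \sum y_i^2y_jy_k,\
\sum y_iy_jy_ky_\ell\Bigr)\\
&=\bigl(p_2,\ p_2^2-p_4,\ p_1^2p_2-p_2^2-2p_1p_3+2p_4,\\
&\qquad\qquad p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4\bigr)\,.
\end{align*}
It suffices to find a distribution of $\bm s$ with total sum in
$\{h_K-2,h_K\}$ and
\begin{equation}\label{eq:target}
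\E p_1^2=1\,,\qquad\E\Phi(\bm s)=(1,\,1-1/g,\,0,\,0)\,.
\end{equation}
Indeed, permute the groups at random and apply a random common sign. Then all
moments of odd degree vanish, and \eqref{eq:target} gives $\E s_i^2=n$,
$\E(s_i^2s_j^2)=n^2$ and
$\E(s_is_j)=\E(s_i^2s_js_k)=\E(s_is_js_ks_\ell)=0$ for distinct indices. This is
\eqref{eq:moments} up to degree four, and full efficiency follows from
\eqref{eq:cond}.

Fix a list $\bm z$ and let $\sigma$ be either $h_K-2$ or $h_K$. For $j\le\nu$
choose $s_j=z_j\sqrt K+O(1)$ with the parity of $n$. Choose the other $g-\nu$
sums with the parity of $n$, differing by at most $2$, such that the total is
$\sigma$. This is possible because $\sigma\equiv gn\bmod2$. As $g$ has order
$\sqrt K$, these other sums are bounded. For large $K$ the vector $\bm s$ is
attainable, and $p_1\to1$ and $p_i\to P_i$ for $i=2,3,4$. Hence
$\Phi(\bm s)\to T(\bm v(\bm z))$, where
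\[
T(\bm v)=(v_1,\ v_2-v_4,\ v_1-v_2-2v_3+2v_4,\ 1-6v_1+3v_2+8v_3-6v_4)\,.
\]
The linear part of this affine map has determinant $-2$, and
$T(1,3,1,2)=(1,1,0,0)$. By Lemma~\ref{lem:interior} there are finitely many
lists such that $(1,1,0,0)$ is interior to the convex hull of their images
$T(\bm v(\bm z))$. For large $K$ the convex hull of the corresponding vectors
$\Phi(\bm s)$ therefore contains $(1,1-1/g,0,0)$. Thus the second condition in
\eqref{eq:target} can be met for each of the two totals $\sigma$. Since
$(h_K-2)^2<K\le h_K^2$, a mixture of the two distributions meets the first
condition as well.

For the second part take a fully efficient design with margin $h$ and write
\[
s^2-K=2\sum_{i<j}s_is_j+\sum_j(s_j^2-n)\,.
\]
The first term is twice a sum of $K(K-n)/2$ orthonormal regressors and has norm
$\sqrt{2K(K-n)}$. Full efficiency gives $\E s_j^2=n$ and $\E(s_is_j)^2=n^2$ for
$i\ne j$, so the summands of the second term are orthogonal. Their squared norms
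are at most $\E s_j^4\le n^2\,\E s_j^2=n^3$. Hence the second term has norm at
most $n\sqrt K$. With $\|s^2-K\|^2\le K(h^2-K)$ we arrive at
\[
\sqrt{h^2-K}\ge\sqrt{2(K-n)}-n\,,
\]
and the assertion follows on dividing by $\sqrt K$.
\end{proof}

\section*{Appendix B: Table}
Table~\ref{tab:designs} specifies three designs with groups smaller than those
in Theorem~\ref{thm:construction}. In each case the total sum is $\pm\sqrt K$
with equal probabilities. A block with parts of sizes $(n',n'')$ and nonzero sum
$w$ is divided by Lemma~\ref{lem:split} with the listed $u$ and $t$. All entries
satisfy \eqref{eq:t} and lead to attainable group sums, so Step~4 of the proof
of Theorem~\ref{thm:construction} applies. For comparison, the model with all
two-factor interactions requires $L\le B_K$.

\begin{table}[ht]
\centering
\caption{Fully efficient designs for between-group models on $\cX_{L,K-L}$}
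\label{tab:designs}
\begin{tabular}{rrrlll}
\hline
$K$&$L$&$B_K$&group sizes&$(n',n'')$&$(|w|,u,t)$\\
\hline
16&6&4.61&8, 8&$(8,8)$&$(4,2,4)$\\
\hline
64&28&25.11&20, 22, 22&$(20,44)$&$(8,2,6)$\\
&&&&$(22,22)$&$(6,2,6)$, $(8,4,4)$, $(14,6,4)$\\
\hline
100&45&41.37&24, 26, 24, 26&$(50,50)$&$(10,4,8)$\\
&&&&$(24,26)$&$(4,2,6)$, $(6,2,6)$, $(8,4,6)$,\\
&&&&&$(10,4,6)$, $(18,8,4)$\\
\hline
\end{tabular}
\end{table}

\end{document}
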